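# Optimal column subset selection under heavy-tailed gene abundances

Claude

*Autonomous unpublished manuscript*

**Summary**

Deterministic column subset selection (DCSS) keeps the genes with the largest rank-$k$ subspace leverage scores. Existing bounds on the number of genes it keeps assume that the scores decay as a power law. We show that such decay follows from heavy-tailed gene abundances alone. Multiply the columns of an arbitrary matrix by independent heavy-tailed factors, with rank-size exponent $a>1$ for their squares. The leverage scores then obey a sharp universal bound, attained in the limit by the generalized arcsine law. To meet its spectral guarantee with error $\epsilon$, DCSS keeps $O(k(k/\epsilon)^{1/(a-1)})$ columns, but $O(k\epsilon^{-1/(a-1)})$ unweighted columns suffice. Both orders are tight, and neither involves the size of the matrix or a spectral gap. The smaller count is achieved by a deterministic thresholding rule which, on every matrix, can be tuned to keep $N+O(\sqrt{kN})$ columns, where $N$ is the minimum possible. A subset of the same order preserves the cost of every $k$-means clustering of the cells.

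*Key words:* Arcsine law; Clustering; Column subset selection; Leverage scores; Power laws.

## 1. Introduction

McCurdy, Ntranos and Pachter (2017) proposed filtering single-cell RNA sequencing data with the DCSS algorithm of Papailiopoulos, Kyrillidis and Boutsidis (2014). The filter returns unweighted columns of the data matrix, so counts remain counts.

Let $A$ have $n$ rows (cells), columns $a_1,\dots,a_d$ (genes), singular values $\sigma_1\ge\sigma_2\ge\cdots$, and rank at least $k$. Let $A_k=U_k\Sigma_kV_k^T$ be a rank-$k$ SVD approximation, with ties broken arbitrarily. Write $v_i^T$ for row $i$ of $V_k$. The rank-$k$ subspace leverage scores are $\tau_i=\|v_i\|^2$. They lie in $[0,1]$ and sum to $k$. Given $\epsilon\in(0,1)$, DCSS takes columns in decreasing order of score until the discarded scores sum to less than $\epsilon$. McCurdy, Ntranos and Pachter (2017) proved that the selected submatrix $C$ satisfies

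$$(1-\epsilon)A_kA_k^T\preceq U_kU_k^TCC^TU_kU_k^T\preceq A_kA_k^T. \tag{1.1}$$

For a general matrix, Bound 1.1 can require $(1-\epsilon)d$ columns, as it does when all columns are equal. Both papers obtain a count independent of $d$ by assuming that the sorted scores satisfy $\tau_{(j)}=j^{-a}\tau_{(1)}$ with $a>1$, and both support this with fits to data. Later analyses also take decay of the scores as a hypothesis (McCurdy, 2018; Belhadji, Bardenet and Chainais, 2020). Taken literally, the hypothesis is very restrictive. It gives $k\le\sum_jj^{-a}\le a/(a-1)$, so for fixed $a$ it allows only bounded $k$.

A different power law is well documented in expression data: that of the gene abundances (Furusawa and Kaneko, 2003). We ask whether it is enough. *If abundances are heavy-tailed and the expression profiles across cells are arbitrary, must the leverage scores decay, and how many columns does Bound 1.1 then require?* The difficulty is that rescaling a column moves the leading singular subspace, and hence every score. Without a spectral gap, this movement need not even be continuous.

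We prove that the scores must decay, with an exact extremal profile (Theorem 2.2). We determine the worst-case order of the number of columns that DCSS keeps and of the number that is needed (Theorems 2.3 and 3.1). They differ by a factor $k^{1/(a-1)}$. A new thresholding rule closes this gap and is nearly optimal on every input (Theorem 2.1). If reweighting is allowed, the count falls to $O(k\epsilon^{-2/(2a-1)})$. For every $a>1$, this improves in our model on the general bound $O(k/\epsilon^2)$ of Batson, Spielman and Srivastava (2012).

Several ingredients have precedents. For a rank-one matrix, the scores are normalized heavy-tailed variables, and their limit law is classical (Pitman and Yor, 1997). Heavy-tailed rescaling has been used deliberately to build subspace embeddings (Woodruff and Zhang, 2013). Our rule combines the barrier scores of Batson, Spielman and Srivastava (2012) with determinant local search from experimental design (Madan *et al.*, 2019; Lau and Zhou, 2022). Our uniform estimate uses the PAC-Bayesian method, applied to quadratic forms by Oliveira (2016), with a prior built from the uniform sampling argument of Cohen *et al.* (2015b). To our knowledge, the resulting bounds are new.

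## 2. Methods

This section describes the model, the selection rule, and the upper bounds. Proofs are in Sec. 5.

### 2.1 *The abundance model*

Fix $a>1$ and put $\alpha=1/a$. Let $B$ be any real $n\times d$ matrix of rank at least $k$. Its columns $b_i$ are the expression profiles. The data matrix has columns $a_i=R_ib_i$, where the abundances $R_i>0$ are independent and satisfy

$$\mathbb P(R_i^2>Lx)\ge L^{-\alpha}\,\mathbb P(R_i^2>x)\qquad\text{for all }x>0,\ L\ge1. \tag{2.2}$$

The basic example is the Pareto law, $\mathbb P(R_i^2>x)=x^{-\alpha}$ for $x\ge1$. The $j$th largest $R_i^2$ is then of order $(d/j)^a$, so Zipf's law for abundances corresponds to $a=2$. Eqn. 2.2 remains true after multiplying $R_i$ by any independent positive variable. The $R_i$ need not be identically distributed.

Throughout, $C_a$ denotes a constant that depends only on $a$ and may change between occurrences.

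### 2.2 *Slack thresholding*

For a set $\Theta$ of selected columns, define the slack matrix

$$S=\epsilon I_k-\sum_{i\notin\Theta}v_iv_i^T. \tag{2.3}$$

Since $U_k^Ta_i=\Sigma_kv_i$ and $\sum_iv_iv_i^T=I_k$, Bound 1.1 holds exactly when $S\succeq0$. Let $N_{\rm opt}$ be the smallest size of a set with this property, and let $N_{\rm DCSS}$ be the size of the DCSS set. Then $k\le N_{\rm opt}\le N_{\rm DCSS}$.

Our rule measures the leverage of a column against the slack that remains.

**Algorithm 1.**

1. *Choose $k$, $\epsilon$, and a threshold $\theta\in(0,1]$. Start with all columns in $\Theta$.*
2. *Compute $s_i=v_i^TS^{-1}v_i$ for every column.*
3. *Make one move, if possible: drop a selected column with $s_i<\theta/(1+2\theta)$, or restore a discarded column with $s_i>\theta$.*
4. *If a move was made, update $S$ and return to step 2. Otherwise output $\Theta$.*

Initially $s_i=\tau_i/\epsilon$. As columns are dropped, the scores rise in directions where the slack is nearly exhausted.

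A toy example shows why the order of the columns must be allowed to change. Let $\epsilon\le1/4$, and let every column lie on one of $k$ coordinate axes. Each of the first $k-1$ axes has one column of score $1-\epsilon$ and $m$ columns of score $\epsilon/m$. The last axis has one column of score $1-2\epsilon$ and $4m$ columns of score $\epsilon/(2m)$. Then $N_{\rm opt}=k+2m$. An initial segment of the DCSS order needs $k+(k+1)m$ columns to satisfy Bound 1.1, whatever the stopping rule.

### 2.3 *New bounds*

The first bound involves no randomness.

**Theorem 2.1** *For every matrix $A$ of rank at least $k$, Algorithm 1 stops after at most $5d/\theta$ moves. Its output satisfies Bound 1.1, and*

$$|\Theta|\le(1+2\theta)\left(N_{\rm opt}+k/\theta\right). \tag{2.4}$$

The comparison is with the optimum at the same $\epsilon$. The choice $\theta=1/2$ gives at most $2N_{\rm opt}+4k$ columns. Running $\theta=1,\frac12,\frac14,\dots$ down to $d^{-1/2}$ and keeping the smallest output gives $N_{\rm opt}+O(\sqrt{kN_{\rm opt}})$.

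For the second bound, introduce the $\mathrm{Beta}(1-\alpha,1+\alpha)$ density and distribution function,

$$f(t)=\frac{\sin\pi\alpha}{\pi\alpha}\left(\frac{1-t}{t}\right)^{\alpha},\qquad F(t)=\int_0^tf(u)\,du. \tag{2.5}$$

**Theorem 2.2** *In the abundance model, for every $B$, $k$, and $t\in(0,1]$,*

$$\mathbb E\sum_{i=1}^d\min(\tau_i,t)\le kF(t)\le\frac4\pi\,k\,t^{1-\alpha}. \tag{2.6}$$

In particular, the expected number of scores above $t$ is at most $(4/\pi)kt^{-\alpha}$. By Markov's inequality, for each $j$ and $p\in(0,1)$,

$$\tau_{(j)}\le\left(\frac{4k}{\pi pj}\right)^a\qquad\text{with probability at least }1-p.$$

Thus the scores inherit the exponent of the abundances, with $j/k$ in place of $j$.

**Theorem 2.3** *In the abundance model, let $\Theta$ be the output of Algorithm 1 with $\theta=1/2$. For every integer $K\ge k$, each of the bounds*

$$N_{\rm DCSS}\le C_aK\left(\frac K\epsilon\right)^{1/(a-1)},\qquad |\Theta|\le C_aK\left(\frac1\epsilon\right)^{1/(a-1)} \tag{2.7}$$

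*holds with probability at least $1-4e^{-K}$. Both hold in expectation with $K=k$.*

The second inequality is our main result. It needs more than decay of the scores, since the discarded columns must also be spread over directions.

## 3. Results

We first show that the bounds are attained, and then apply them to clustering and reweighting.

### 3.1 *Incoherent profiles*

Every low-rank profile matrix with small leverage scores is extremal.

**Theorem 3.1** *Let $B$ have rank $k$ and leverage scores at most $\eta<1$, and let the abundances be Pareto. There is a number $c$ with $k\le c\le k/(1-F(\eta))$ such that*

$$\mathbb E\,\#\{i:\tau_i>t\}=c\,f(t)\qquad\text{for all }\eta\le t<1. \tag{3.8}$$

*If $\epsilon\le1/2$ and $F(\eta)\le\epsilon/(2k)$, then*

$$\mathbb EN_{\rm DCSS}\ge\frac k4\left(\frac k{2\epsilon}\right)^{1/(a-1)},\qquad \mathbb EN_{\rm opt}\ge\frac k4\left(\frac1{2\epsilon}\right)^{1/(a-1)}. \tag{3.9}$$

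Such matrices can be obtained from any rank-$k$ matrix by repeating each column at least $1/\eta$ times. As $\eta\to0$, the first inequality in Bound 2.6 becomes an equality. In this limit, a column drawn with probability $\tau_i/k$ has a score with density

$$-tf'(t)=\frac{\sin\pi\alpha}{\pi}\,t^{-\alpha}(1-t)^{\alpha-1}.$$

This is the generalized arcsine law. It depends neither on $k$ nor on the geometry of the profiles.

### 3.2 *Clustering and reweighting*

The $k$-means cost of a partition of the cells is $\|(I-X)A\|_F^2$, where $X$ projects onto the span of the cluster indicator vectors. It therefore suffices to preserve the cost of every projection of rank at most $k$ (Cohen *et al.*, 2015a).

**Corollary 3.2** *In the abundance model there is an integer $r\le C_ak$, depending only on $a$, $k$ and the rank of $A$, with the following property. Run Algorithm 1 at rank $r$ with $\theta=1/2$. Then add columns in decreasing order of their norms in $A-A_r$, until the discarded columns of $A-A_r$ have total squared norm at most $\epsilon\|A-A_k\|_F^2$. The resulting submatrix satisfies*

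$$(1-4\epsilon)\|(I-X)A\|_F^2\le\|(I-X)C\|_F^2\le\|(I-X)A\|_F^2 \tag{3.10}$$

*for every orthogonal projection $X$ of rank at most $k$. With probability at least $0.9$, it has at most $C_ak\epsilon^{-1/(a-1)}$ columns.*

**Corollary 3.3** *In the abundance model there is a matrix $C$ of rescaled columns of $A$, with at most $C_ak\epsilon^{-2/(2a-1)}$ columns in expectation, such that*

$$(1-\epsilon)A_kA_k^T\preceq U_kU_k^TCC^TU_kU_k^T\preceq(1+\epsilon)A_kA_k^T. \tag{3.11}$$

Table 1 collects the counts.

| Method | Reweighted | General $a>1$ | Zipf's law, $a=2$ |
|---|---|---|---|
| DCSS (tight) | no | $k(k/\epsilon)^{1/(a-1)}$ | $k^2/\epsilon$ |
| Algorithm 1 (optimal order) | no | $k\epsilon^{-1/(a-1)}$ | $k/\epsilon$ |
| Batson, Spielman and Srivastava (any matrix) | yes | $k/\epsilon^2$ | $k/\epsilon^2$ |
| Corollary 3.3 | yes | $k\epsilon^{-2/(2a-1)}$ | $k/\epsilon^{2/3}$ |

Table 1: Bounds on the expected number of columns for spectral error $\epsilon$, up to constants depending on $a$.

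## 4. Discussion

Heavy-tailed abundances are enough to make unweighted column selection effective, whatever the profiles. One consequence is that a power-law plot of leverage scores is not by itself evidence of biological structure. By Theorem 3.1, all sufficiently incoherent rank-$k$ profile matrices give nearly the same expected score distribution.

The selection rule must still use the profiles. Suppose $k=2$ and $B$ consists of $d-1$ copies of one vector and a very short vector in another direction. With high probability, count and variance thresholding reach the indispensable column last.

The model is an idealization. It treats the profiles as fixed when abundances vary, whereas sampling noise makes observed profiles depend on abundance. It also imposes Eqn. 2.2 at all scales. We have not optimized the constants $C_a$ or run experiments, and we prove no matching lower bounds for the two corollaries. Theorem 2.1 does not depend on the model and applies directly to observed counts.

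## 5. Appendix

### 5.1 *Brief review of tools*

*Rank-one updates.* If $G\succ0$ and $q=x^TG^{-1}x$, then

$$\det(G\pm xx^T)=(1\pm q)\det G,\qquad x^T(G+xx^T)^{-1}x=\frac q{1+q}. \tag{5.12}$$

Moreover, $G-xx^T\succ0$ when $q<1$.

*Ridge scores.* For $\lambda>0$, define

$$\rho_i=a_i^T(AA^T+\lambda I)^{-1}a_i,\qquad D_\lambda(A)=\sum_i\rho_i=\sum_j\frac{\sigma_j^2}{\sigma_j^2+\lambda}.$$

Set $D_0(A)=\operatorname{rank}A$ and $\mu(\lambda)=\mathbb ED_\lambda(A)$. The quantity $D_\lambda(A)$ increases with $AA^T$ in the Loewner order. Adding columns can only decrease the ridge scores of those already present. Hence $D_\lambda([A,A'])\le D_\lambda(A)+D_\lambda(A')$.

*Self-bounding functions.* Let $Z\ge0$ be a function of independent variables, and let $Z_i$ not depend on the $i$th variable. Suppose $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$. Then, with $\mu=\mathbb EZ$,

$$\mathbb Ee^{sZ}\le e^{\mu(e^s-1)}\ \ (s\in\mathbb R),\qquad \mathbb P(Z\ge2\mu)\le e^{-\mu/3},\qquad \mathbb P(Z\le\mu/2)\le e^{-\mu/8} \tag{5.13}$$

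(Boucheron, Lugosi and Massart, 2013, Theorem 6.12). This applies to $Z=D_\lambda(A)$ when the columns are independent. Indeed, put $G=AA^T-a_ia_i^T+\lambda I$. By the Sherman–Morrison formula, deleting column $i$ lowers $D_\lambda$ by

$$\frac{\lambda\, a_i^TG^{-2}a_i}{1+a_i^TG^{-1}a_i}\in[0,\rho_i].$$

*Gibbs variational inequality.* For probability measures $Q,Q'$ and bounded $h$,

$$\log\mathbb E_Qe^h\ge\mathbb E_{Q'}h-\mathrm{KL}(Q'\|Q). \tag{5.14}$$

### 5.2 *Proof of Theorem 2.1*

A column is dropped only when $s_i<1$. Thus $0\prec S\preceq\epsilon I$ throughout, and Bound 1.1 holds.

By Eqn. 5.12, a restoration multiplies $\det S$ by at least $1+\theta$, and a drop multiplies it by at least $(1+\theta)/(1+2\theta)$. When $r$ restorations have been made, at most $r+d$ drops have been made. The determinant never exceeds its initial value, so

$$r\log\frac{(1+\theta)^2}{1+2\theta}\le d\log\frac{1+2\theta}{1+\theta}.$$

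The logarithm on the left is at least $\theta^2/(1+\theta)^2$, and the one on the right is at most $\theta/(1+\theta)$. Therefore $r\le2d/\theta$, and there are at most $2r+d\le5d/\theta$ moves.

To bound the size, define

$$N_*=\sup_{Y\succeq0}\Big\{\sum_i\min(1,v_i^TYv_i)-\epsilon\operatorname{tr}Y\Big\}. \tag{5.15}$$

If $\Theta'$ satisfies Bound 1.1, then $\sum_{i\notin\Theta'}v_i^TYv_i\le\epsilon\operatorname{tr}Y$. It follows that $N_*\le N_{\rm opt}$.

Now take $Y=S^{-1}/\theta$ for the final slack matrix. Selected columns have $s_i/\theta\ge1/(1+2\theta)$, and discarded columns have $s_i/\theta\le1$. Multiplying Eqn. 2.3 by $S^{-1}$ and taking traces gives $\epsilon\operatorname{tr}S^{-1}=k+\sum_{i\notin\Theta}s_i$. The contributions of the discarded columns to Eqn. 5.15 cancel, leaving $N_*\ge|\Theta|/(1+2\theta)-k/\theta$. Hence

$$|\Theta|\le(1+2\theta)(N_*+k/\theta), \tag{5.16}$$

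which implies Bound 2.4. ∎

### 5.3 *Proof of Theorem 2.2*

Fix all abundances except $x=R_i^2$. Write $AA^T=M+xb_ib_i^T$, and let $\omega(x)=\tau_i/(1-\tau_i)\in[0,\infty]$. We first show that $\omega(x)/x$ is nondecreasing.

For an $n\times k$ matrix $U$ with orthonormal columns,

$$\det\big(U^T(M+xb_ib_i^T)U\big)=c_U+xe_U,\qquad c_U,e_U\ge0.$$

By the Poincaré separation theorem, any choice $U=U_k$ maximizes this determinant. The maximum is positive because $A$ has rank at least $k$. For this $U$, Eqn. 5.12 gives $c_U=(1-\tau_i)(c_U+xe_U)$, so $\omega(x)/x=e_U/c_U$.

Let $U$ and $U'$ be the chosen maximizers at $x<x'$. Then

$$c_U+xe_U\ge c_{U'}+xe_{U'},\qquad c_{U'}+x'e_{U'}\ge c_U+x'e_U.$$

Adding gives $e_{U'}\ge e_U$, and the first inequality then gives $c_{U'}\le c_U$. This proves the monotonicity.

For $w>0$, the set $\{x:\omega(x)>w\}$ is therefore empty or a half-line. If $L\ge1$ and $R_i^2/L$ belongs to it, then $\omega(R_i^2)>Lw$. Eqn. 2.2 extends to closed half-lines by taking limits, so

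$$\mathbb P\big(\omega(R_i^2)>Lw\big)\ge L^{-\alpha}\,\mathbb P\big(\omega(R_i^2)>w\big).$$

Average over the other abundances and sum over $i$. With $\nu(t)=\mathbb E\,\#\{i:\tau_i>t\}$, we find that $\nu(t)/f(t)$ is nondecreasing on $(0,1)$.

Both $\nu$ and $kf$ have integral $k$. Their difference changes sign at most once, from negative to positive. Consequently

$$\mathbb E\sum_i\min(\tau_i,t)=\int_0^t\nu(u)\,du\le kF(t).$$

Finally,

$$t^{1-\alpha}\le F(t)\le\frac4\pi t^{1-\alpha}. \tag{5.17}$$

The lower bound follows by the same sign argument, since the ratio of $f(t)$ to the density $(1-\alpha)t^{-\alpha}$ is decreasing. The upper bound follows from $(1-t)^\alpha\le1$ and $\sin\pi\alpha\le4\alpha(1-\alpha)$. ∎

By Eqn. 5.12, the ratio $\rho_i/(1-\rho_i)$ is exactly proportional to $R_i^2$. The same proof therefore gives, for $\lambda>0$,

$$\mathbb E\sum_i\min(\rho_i,t)\le\frac4\pi\,\mu(\lambda)\,t^{1-\alpha}. \tag{5.18}$$

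### 5.4 *A uniform comparison for truncated quadratic forms*

For $y\in\mathbb R^n$, let

$$\phi(y)=\sum_i\min\{1,(a_i^Ty)^2\},\qquad\Phi(y)=\mathbb E\phi(y).$$

Because $U_k$ depends on the data, we need to compare these functions in all directions at once.

**Lemma 5.1** *Let the columns of $A$ be any independent random vectors, and let $\lambda\ge0$ and $u>0$. Each of the following holds for all $y$ simultaneously, with probability at least $1-e^{-u}$:*

$$\phi(y)\le17\Phi(y)+4\lambda\|y\|^2+512(4\mu(\lambda)+u), \tag{5.19}$$

$$\Phi(y)\le17\phi(y)+4\lambda\|y\|^2+512(4\mu(\lambda)+u). \tag{5.20}$$

*Proof.* Let $A'$ be an independent copy of $A$, with corresponding function $\phi'$. Set

$$W=\sup_y\{\phi'(y)-17\phi(y)-4\lambda\|y\|^2\}.$$

It suffices to prove

$$\mathbb Ee^{W/512}\le e^{4\mu(\lambda)}. \tag{5.21}$$

Indeed, by Jensen's inequality the same bound holds after replacing either $\phi$ or $\phi'$ by $\Phi$ inside the supremum. Markov's inequality then gives the two assertions. We may assume $\lambda>0$, since the case $\lambda=0$ follows by monotone convergence.

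Exchange column $i$ of $A$ and $A'$ with probability $1/2$, independently for each $i$. This preserves their joint law. Condition on the $2d$ vectors $x_1,\dots,x_{2d}$ before the exchanges. The quantity $D=D_\lambda([A,A'])$ is then fixed.

For $p,p'\in[0,1]$, we have $e^{p'/2}\le1+\frac23p'$ and $e^{-2p}\le1-\frac23p$. Thus $\frac12(e^{p'/2-2p}+e^{p/2-2p'})\le1$. Define $h(w)=\phi'(w)/2-2\phi(w)$. Multiplying over the $d$ pairs shows that $e^{h(w)}$ has conditional expectation at most one for each fixed $w$.

We now define a probability measure $Q$ on pairs $(J,w)$. Include each index of $\{1,\dots,2d\}$ in $J$ independently with probability $1/16$. Put $G_J=\lambda I+\sum_{j\in J}x_jx_j^T$, and draw $w\sim\mathcal N(0,G_J^{-1})$. This measure does not depend on the exchanges, so $Z=\mathbb E_Qe^{h(w)}$ has conditional expectation at most one.

Given $y$, let $H=\{j:(x_j^Ty)^2>1\}$. Define $Q_y$ in the same way as $Q$, except that indices in $H$ are never included and $w\sim\mathcal N(y,G_J^{-1})$. We need three estimates.

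First, the chain rule for relative entropy gives

$$\mathrm{KL}(Q_y\|Q)=|H|\log\tfrac{16}{15}+\tfrac1{32}\sum_{j\notin H}(x_j^Ty)^2+\tfrac\lambda2\|y\|^2\le\tfrac18\big(\phi(y)+\phi'(y)\big)+\tfrac\lambda2\|y\|^2.$$

Second, $w-y$ is symmetric under $Q_y$. Hence $|x_j^Tw|\ge|x_j^Ty|$ with probability at least $1/2$ for each $j$, and

$$\mathbb E_{Q_y}\phi'(w)\ge\tfrac12\phi'(y).$$

Third, for $j\notin H$ let $q_j=x_j^TG_{J\setminus\{j\}}^{-1}x_j$. Given $J$, the variance of $x_j^Tw$ is at most $q_j$, so

$$\mathbb E_{Q_y}\big[\min\{1,(x_j^Tw)^2\}\,\big|\,J\big]\le(x_j^Ty)^2+\min(1,q_j)\le(x_j^Ty)^2+\frac{2q_j}{1+q_j}.$$

The variable $q_j$ is independent of the event $j\in J$. On that event, $q_j/(1+q_j)$ is the ridge score of $x_j$ among the vectors indexed by $J$. These ridge scores sum to at most $D$. Therefore $\sum_{j\notin H}\mathbb E_{Q_y}[q_j/(1+q_j)]\le16D$. Terms with $j\in H$ already take their maximum value at $y$, so

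$$\mathbb E_{Q_y}\phi(w)\le\phi(y)+32D.$$

Substituting the three estimates into Eqn. 5.14 gives, for every $y$,

$$\log Z\ge\tfrac18\big(\phi'(y)-17\phi(y)-4\lambda\|y\|^2\big)-64D.$$

Thus $e^{W/512}\le Z^{1/64}e^D$. The conditional expectation of $Z^{1/64}$ is at most one. Using $D\le D_\lambda(A)+D_\lambda(A')$ and Eqn. 5.13, we obtain

$$\mathbb Ee^{W/512}\le\mathbb Ee^D\le e^{2(e-1)\mu(\lambda)}.$$

This proves Eqn. 5.21. ∎

### 5.5 *Proof of Theorem 2.3*

The abundance model enters through two scaling inequalities. For $\delta\in(0,1]$,

$$\Phi(y)\le\delta^{-\alpha}\Phi(\sqrt\delta\,y),\qquad\mu(\delta\lambda)\le\delta^{-\alpha}\mu(\lambda). \tag{5.22}$$

To see this, let $\xi_i$ be independent Bernoulli variables of mean $\delta^\alpha$, independent of $A$. By Eqn. 2.2, $\delta R_i^2$ stochastically dominates $\xi_iR_i^2$. The first inequality follows term by term.

The second is trivial for $\lambda=0$. For $\lambda>0$, let $A_\xi$ consist of the columns with $\xi_i=1$. Then

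$$\mu(\lambda)=\mathbb ED_{\delta\lambda}(\sqrt\delta A)\ge\mathbb ED_{\delta\lambda}(A_\xi)\ge\delta^\alpha\mu(\delta\lambda),$$

because each retained column has at least as large a ridge score in $A_\xi$ as in $A$.

Next we locate a deterministic level in the spectrum. Singular values beyond the rank are taken to be zero.

**Lemma 5.2** *For an integer $K\ge1$, put $L=16^{1/(1-\alpha)}$ and $m=8L^\alpha K$. There is a deterministic $\lambda\ge0$ with $\mu(\lambda)\le m$ such that, with probability at least $1-2e^{-K}$,*

$$\sigma_{2K}^2\ge\lambda\qquad\text{and}\qquad\#\{j:\sigma_j^2>\lambda\}\le4m.$$

*Proof.* If $\operatorname{rank}B\le m$, take $\lambda=0$. Otherwise, by continuity, choose $\lambda>0$ with $\mu(\lambda)=m$. Eqn. 5.22 gives $\mu(L\lambda)\ge8K$. By Eqn. 5.13, with probability at least $1-2e^{-K}$ we have both $D_\lambda(A)\le2m$ and $D_{L\lambda}(A)\ge4K$.

Let $\ell=\#\{j:\sigma_j^2>\lambda\}$. Then $\ell\le2D_\lambda(A)\le4m$. Splitting the spectrum at $\lambda$ also gives

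$$4K\le D_{L\lambda}(A)\le\ell+\frac2LD_\lambda(A)\le\ell+\frac{4m}L=\ell+2K.$$

Hence $\ell\ge2K$. ∎

Now fix $K\ge k$ and $\delta\in(0,1]$, and take $\lambda$ from Lemma 5.2. Apply Bound 5.19 at level $\delta\lambda$ and Bound 5.20 at level $\lambda$, both with $u=K$. These bounds and the conclusion of Lemma 5.2 hold together with probability at least $1-4e^{-K}$.

On that event, use Eqn. 5.22 and then $\phi(\sqrt\delta y)\le\delta\|A^Ty\|^2$. For all $y$,

$$\begin{aligned}\phi(y)&\le17\delta^{-\alpha}\Phi(\sqrt\delta y)+4\delta\lambda\|y\|^2+C_aK\delta^{-\alpha}\\&\le\delta^{1-\alpha}\big(289\|A^Ty\|^2+72\lambda\|y\|^2\big)+C_aK\delta^{-\alpha}.\end{aligned}$$

For $z\in\mathbb R^k$, substitute $y=U_k\Sigma_k^{-1}z$. Then $a_i^Ty=v_i^Tz$ and $\|A^Ty\|=\|z\|$. Since $\sigma_k^2\ge\lambda$, we also have $\lambda\|y\|^2\le\|z\|^2$. Thus

$$\sum_i\min\{1,(v_i^Tz)^2\}\le361\,\delta^{1-\alpha}\|z\|^2+C_aK\delta^{-\alpha}\qquad\text{for all }z. \tag{5.23}$$

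For a standard normal variable $g$ and $q\ge0$,

$$\mathbb E\min(1,qg^2)\ge\min(1,q)\,\mathbb E\min(1,g^2)\ge\tfrac12\min(1,q),$$

since $\mathbb E\min(1,g^2)=1-\sqrt{2/(\pi e)}>1/2$. Averaging Bound 5.23 over $z\sim\mathcal N(0,Y)$ therefore yields

$$\sum_i\min(1,v_i^TYv_i)\le722\,\delta^{1-\alpha}\operatorname{tr}Y+C_aK\delta^{-\alpha}\qquad\text{for all }Y\succeq0. \tag{5.24}$$

*Algorithm 1.* Choose $\delta^{1-\alpha}=\epsilon/722$, and note that $\alpha/(1-\alpha)=1/(a-1)$. Eqn. 5.15 gives $N_*\le C_aK\epsilon^{-1/(a-1)}$. Bound 5.16 gives $|\Theta|\le2N_*+4k$, as required.

*DCSS.* Take $Y=I_k/\delta$ in Bound 5.24 and multiply by $\delta$. This gives

$$\sum_i\min(\tau_i,\delta)\le C_aK\delta^{1-\alpha}.$$

Choose $\delta$ so that the right side is $\epsilon/2$. The scores that are at most $\delta$ then sum to less than $\epsilon$, so DCSS keeps only scores above $\delta$. Their number is at most $\epsilon/(2\delta)\le C_aK(K/\epsilon)^{1/(a-1)}$.

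Summing the tail bounds over $K\ge k$ proves the statements in expectation. ∎

### 5.6 *Proof of Theorem 3.1*

Work in the column space of $B$, and let

$$q_i=b_i^T\Big(\sum_{j\ne i}R_j^2b_jb_j^T\Big)^{-1}b_i.$$

Since $R_j\ge1$ and the leverage scores of $B$ are at most $\eta<1$, the inverse exists and $q_i\le\eta/(1-\eta)$. By Eqn. 5.12, $\tau_i/(1-\tau_i)=R_i^2q_i$, and $q_i$ is independent of $R_i$. For $t\ge\eta$, the Pareto law gives

$$\mathbb P(\tau_i>t)=\left(\frac{1-t}t\right)^\alpha\mathbb Eq_i^\alpha.$$

For $t<\eta$, the right side is an upper bound. Summing over $i$, there is a constant $c$ such that $\nu=cf$ on $[\eta,1)$ and $\nu\le cf$ on $(0,\eta)$. Since $\int_0^1\nu=k$, we get $c(1-F(\eta))\le k\le c$. This proves Eqn. 3.8.

Let $\Theta$ be any data-dependent set whose discarded scores sum to at most a fixed $\beta\in[\epsilon,k/2]$. For every $t$, we have $\sum_i\min(\tau_i,t)\le t|\Theta|+\beta$. Choose $t^{1-\alpha}=2\beta/k$. By Eqn. 3.8, Eqn. 5.17 and the hypothesis on $\eta$,

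$$t\,\mathbb E|\Theta|+\beta\ge k\big(F(t)-F(\eta)\big)\ge2\beta-\frac\beta2.$$

Hence

$$\mathbb E|\Theta|\ge\frac\beta{2t}=\frac k4\left(\frac k{2\beta}\right)^{1/(a-1)}.$$

For DCSS, take $\beta=\epsilon$. For a set satisfying Bound 1.1, the trace of Eqn. 2.3 shows that $\beta=k\epsilon$ is allowed. This proves Bound 3.9. ∎

### 5.7 *Proofs of the corollaries*

*Corollary 3.2.* Apply Lemma 5.2 with $K=k+4$, and set $r=\min(\lceil4m\rceil,\operatorname{rank}A)$. Let $E$ be the matrix of discarded columns and $P=U_rU_r^T$. Bound 1.1 at rank $r$ gives $PEE^TP\preceq\epsilon A_rA_r^T\preceq\epsilon AA^T$. The second selection step gives $\|(I-P)E\|_F^2\le\epsilon\|A-A_k\|_F^2$. By the Eckart–Young theorem, for every projection $X$ of rank at most $k$,

$$\|(I-X)E\|_F\le\|(I-X)PE\|_F+\|(I-P)E\|_F\le2\sqrt\epsilon\,\|(I-X)A\|_F.$$

Squared Frobenius norms add over columns, so Bound 3.10 follows.

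Apply Theorem 2.3 at rank $r$, with $r+5$ in place of $K$. The first step keeps at most $C_ak\epsilon^{-1/(a-1)}$ columns, except with probability $4e^{-6}$. If $r=\operatorname{rank}A$, the second step adds nothing.

Otherwise $\lambda>0$. On the event in Lemma 5.2, we have $\sigma_{r+1}^2\le\lambda\le\sigma_{2K}^2$, and so

$$\|(I-P)a_i\|^2\le2\lambda\rho_i,\qquad\|A-A_k\|_F^2\ge K\lambda.$$

Choose $t$ by $(400/\pi)mt^{1-\alpha}=\epsilon K/2$. By Bound 5.18 and Markov's inequality, $\sum_i\min(\rho_i,t)\le\epsilon K/2$ with probability at least $0.99$. At most $\epsilon K/(2t)\le C_ak\epsilon^{-1/(a-1)}$ columns then have $\rho_i>t$. The other columns have total squared residual at most $\epsilon K\lambda\le\epsilon\|A-A_k\|_F^2$. Selection in decreasing order of residual meets the stopping condition with no more columns than this. The total failure probability is at most $4e^{-6}+2e^{-5}+0.01<0.1$. ∎

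*Corollary 3.3.* We use the following theorem of Batson, Spielman and Srivastava (2012). For any finite sum $M=\sum_iv_iv_i^T$ in dimension $k$ and any $\zeta\in(0,1)$, there are weights $w_i\ge0$, at most $O(k/\zeta^2)$ of them nonzero, with

$$(1-\zeta)M\preceq\sum_iw_iv_iv_i^T\preceq(1+\zeta)M.$$

Run Algorithm 1 with $\theta=1/2$ and tolerance $\epsilon'=\epsilon^{(2a-2)/(2a-1)}$. Apply the theorem to the discarded vectors with $\zeta=\epsilon^{1/(2a-1)}$. Let $C$ consist of the selected columns and the nonzero columns $\sqrt{w_i}\,a_i$. The discarded sum has norm at most $\epsilon'$, so the full weighted sum of the $v_iv_i^T$ differs from $I_k$ by at most $\zeta\epsilon'=\epsilon$ in norm. This is Bound 3.11. By Theorem 2.3, the expected number of columns is at most

$$C_ak(\epsilon')^{-1/(a-1)}+O(k\zeta^{-2})\le C_ak\epsilon^{-2/(2a-1)}.\qquad∎$$
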